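\documentclass{llncs}
\usepackage{amsmath,amssymb,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\rlh}{\rightleftharpoons}

\begin{document}
\title{A Polynomial-Size Scheme for Molecular Maximum Likelihood Estimation in Graphical Models of Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Gopalkrishnan showed that the equilibrium of a detailed balanced reaction system can encode the maximum likelihood distribution of a log-linear model. That scheme uses one species per outcome, hence exponentially many for a graphical model, and reactions of unbounded order. We give an exact scheme built instead from a monotone arithmetic circuit for the partition function. For a graphical model with a set $V$ of $q$-state variables and treewidth $w\ge1$, it has $|V|^2q^{O(w)}$ species and reactions, all bimolecular. If every state of every bag of the chosen tree decomposition occurs in the data, then a closed, detailed balanced subsystem converges to the fitted marginals, up to known scale factors, and a catalytic readout converges to a maximum likelihood estimator. Only ratios of rates matter, and these do not depend on the data. The main idea is that condensation polymers let a free energy imitate a conditional entropy. We also prove a lower bound for all detailed balanced systems with affine input and positive analytic readout. For fixed $q$, it shows that the optimal size of such a system is $2^{\Theta(w+\log|V|)}$ on every proper minor-closed class of graphs.
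\end{abstract}

\section{Introduction}

A cell that infers the state of its surroundings must do so with chemistry. Gopalkrishnan~\cite{G} found a direct route from statistics to chemistry. A closed reaction system minimizes free energy subject to conservation laws, while the maximum likelihood distribution of a log-linear model maximizes entropy subject to linear constraints. With one species for each outcome, the two problems can be made to coincide. The resulting system needs no fuel, and its answer depends on the rates only through equilibrium constants.

The price is size. A graphical model on a set $V$ of binary variables has $2^{|V|}$ outcomes, and \cite{G} closes by asking for a scheme suited to such models. We answer this question for bounded treewidth, keeping both exactness and detailed balance. We also show that, for such systems, some restriction on treewidth is unavoidable.

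\medskip\noindent\textbf{The problem:} Consider binary variables $\omega_1,\dots,\omega_k$ on a ring, with
\[
\Pr[\omega\mid\theta]=\theta_{1,\omega_1\omega_2}\,\theta_{2,\omega_2\omega_3}\cdots\theta_{k,\omega_k\omega_1}.
\]
We want the parameters that best explain a sample. Already for $k=4$ the fitted distribution is not a rational function of the data \cite[Example~2.8]{HARY}. The scheme of \cite{G} and its refinement in \cite{HARY} use at least $2^k$ species.

It is natural to keep only the marginals of the triples $(\omega_v,\omega_{v+1},\omega_k)$, which determine the fitted distribution. But the entropy is then the sum of the entropies of these triples \emph{minus} the entropies of their overlaps. In the free energy of an ideal solution, every term $x\log x$ has a positive coefficient. There seems to be no room for the minus signs.

\medskip\noindent\textbf{Our contribution:} We supply the minus signs chemically. Let monomers $X,Y$ condense into dimers and release a species $W$:
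\[
2X\rlh P_2+W,\qquad X+Y\rlh P_1+W,\qquad 2Y\rlh P_0+W.
\]
Dimers at concentrations $x^2/(x+y)$, $2xy/(x+y)$, $y^2/(x+y)$ stand for $2x$ units of $X$, $2y$ units of $Y$, and \emph{minus} $x+y$ units of $W$. Polymers of length $j$ likewise imitate
\[
x\log x+y\log y-(1-1/j)(x+y)\log(x+y),
\]
which is a negative conditional entropy up to a defect of order $1/j$. We show that a polynomial length suffices to absorb all the defects exactly.

\begin{itemize}
\item Theorem~\ref{thm:MLD} takes any monotone circuit for the partition function of a log-linear model to a closed, bimolecular, detailed balanced system. The system converges to an exact encoding of the maximum likelihood distribution whenever the data use every gate and wire of the circuit. Its size is polynomial in the description of the circuit and the size of its parse trees, however many outcomes there are. A possibly larger network, built from a Markov basis, handles all data for which the estimator exists.
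\item Theorem~\ref{thm:MLE} adds an irreversible catalytic readout, as in \cite{G}, that converges to a maximum likelihood estimator.
\item Theorem~\ref{thm:graph} specializes to graphical models of treewidth $w\geq 1$ with $q$ states per variable. The size is $|V|^2q^{O(w)}$ and the readout is bimolecular too. The data must contain every state of every bag. For the ring, the size is $O(k^2)$, and each of the $k-2$ triples must be seen in each of its eight states.
\item Theorem~\ref{thm:lower} shows that a detailed balanced system with affine input and positive analytic readout has at least as many species as the extension complexity of the marginal polytope. For fixed $q$, our size is therefore optimal among such systems, up to the constant in the exponent, on planar graphs and on every other proper minor-closed class.
\end{itemize}

Our equilibrium constants are rational numbers determined by the model, whereas in \cite{G} they all equal $1$. Convergence rests on the recently proved global attractor theorem, stated below as Theorem~\ref{thm:gac}. We do not bound the time to convergence.

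\section{Maximum Likelihood Estimation in toric models and circuits}

For vectors $x,y$ we write $x^y=\prod_i x_i^{y_i}$ and $|y|=\sum_i y_i$, and $y=y^+-y^-$ for the decomposition into positive and negative parts. The \textbf{bit length} of an integer vector is $\|y\|=\sum_i\lceil\log_2(1+|y_i|)\rceil$. For a set $B$ of such vectors, $\|B\|=\sum_{b\in B}\|b\|$.

\begin{definition}[Toric Model]
A \textbf{design matrix} is a matrix $A\in\Z^{m\times n}$, $n\ge2$, whose columns $a_1,\dots,a_n$ all have the same nonzero sum. Its \textbf{model} consists of the points $p=(\theta^{a_1},\dots,\theta^{a_n})$, $\theta\in\R^m_{>0}$, that lie in the probability simplex $\Delta^n$. A \textbf{data vector} is a rational point $u\in\Delta^n$, recording observed frequencies. A point $\hat p(u)$ of the model that maximizes $p^u$ is a \textbf{maximum likelihood distribution}. Any $\hat\theta$ that gives this point is a \textbf{maximum likelihood estimator} (MLE).
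\end{definition}

\begin{theorem}[Birch; see \cite{FR,Lau}]\label{thm:birch}
An MLE exists iff $Ap=Au$ for some strictly positive $p$. In that case $\hat p(u)$ is unique, and is the only point of the model with $A\hat p(u)=Au$.
\end{theorem}

A \textbf{readout} for $A$ consists of an integer $d\ge1$ and vectors $z_1,\dots,z_m\in\Z^n$ such that, for every $p$ in the model, the numbers $\theta_i=(p^{z_i})^{1/d}$ satisfy $\theta^{a_j}=p_j$ for all $j$. One always exists. Choose a maximal nonsingular square submatrix of $A$, put $\theta_i=1$ outside its rows, and solve the equations $a_j\cdot\log\theta=\log p_j$ of its columns by Cramer's rule. The other equations follow, because $\log p$ lies in the span of the chosen rows.

\begin{definition}[Circuit]
A \textbf{circuit} is a finite acyclic directed multigraph of \textbf{gates} and \textbf{wires} in which every gate is reachable from a root $r$. Each gate has at most two incoming wires, and is one of the following:
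\begin{enumerate}
\item a \textbf{leaf}, with no outgoing wire, labelled by a monomial $\theta^a$ with $a\in\Z^m$;
\item a \textbf{sum gate}, with two outgoing wires;
\item a \textbf{product gate}, with one or two outgoing wires.
\end{enumerate}
A gate $g$ computes a Laurent polynomial $Z_g(\theta)$ from those of its children. A \textbf{parse tree} at $g$ follows one outgoing wire at each sum gate and all outgoing wires at each product gate. A gate reached several times is expanded separately each time. The circuit \textbf{represents} $A$ iff the parse trees at $r$ can be listed as $\tau_1,\dots,\tau_n$ so that the leaf labels of $\tau_j$ multiply to $\theta^{a_j}$. Equivalently, $Z_r=\sum_j\theta^{a_j}$.
\end{definition}

Fix a circuit representing $A$. Let $I$ be its set of gates and wires, and $s=|I|$. Let $\ell_g$ be the largest number of gates and wires, with multiplicity, in a parse tree at $g$, and put $D=\ell_r$. Thus $\ell_g\le D$, leaves have $\ell_g=1$, and
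\begin{equation}\label{eq:ell}
\ell_g=2+\max_{g\to g'}\ell_{g'}\ \text{ at a sum gate},\qquad
\ell_g=1+\sum_{g\to g'}(1+\ell_{g'})\ \text{ at a product gate}.
\end{equation}
Every $A$ is represented by a balanced tree of sum gates, with $s=O(n)$ and $D=O(\log n)$. Structured models have far smaller circuits.

Let $N$ be the $I\times n$ matrix in which $N_{ij}$ counts the occurrences of $i$ in $\tau_j$. A vector $f\in\R^I$ is a \textbf{flow} iff
\begin{itemize}
\item $f_g$ is the sum of $f_e$ over the incoming wires, for every gate $g\ne r$;
\item $f_g$ is the sum of $f_e$ over the outgoing wires, for every sum gate $g$;
\item $f_g=f_e$ for every outgoing wire $e$ of a product gate $g$.
\end{itemize}
The columns of $N$ are flows with $f_r=1$, and no row of $N$ is zero. We have $A=\Lambda N$, where $\Lambda f$ is the sum, over leaves $g$, of $f_g$ times the exponent vector of $g$. Write $X_i$ for the $i$'th basis vector of $\R^I$, and define the linear map
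\[
\beta(f)=f_rX_r+\sum_{g\text{ sum gate}}\bigl(f_eX_e+f_{e'}X_{e'}-f_gX_g\bigr),
\]
where $e,e'$ are the wires leaving $g$. For a flow, $|\beta(f)|=f_r$.

\begin{lemma}\label{lem:flow}
\begin{enumerate}
\item Every strictly positive flow $f$ with $f_r=1$ equals $Np$ for some strictly positive $p\in\Delta^n$.
\item If $p$ is in the model and $f=Np$, then $f^{\beta(Nz)}=p^z$ for all $z\in\R^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give the two wires leaving each sum gate positive probabilities $\nu_e,\nu_{e'}$ with sum $1$, and grow a parse tree by independent choices. Then $\tau_j$ has probability $p'_j=\prod_e\nu_e^{N_{ej}}$. The flow $f'=Np'$ has $f'_r=1$, and $f'_e=\nu_ef'_g$ for each wire $e$ leaving a sum gate $g$. Working down from the root, we see that only one flow has these properties.

1. Take $\nu_e=f_e/f_g$. Then $f'=f$.

2. Let $\theta$ give $p$, and take $\nu_e=Z_{g'}(\theta)/Z_g(\theta)$ for $e:g\to g'$. By induction, a parse tree at $g$ has probability equal to its monomial divided by $Z_g(\theta)$. Since $Z_r(\theta)=1$, we get $p'=p$. Hence $\nu_e=f_e/f_g$, and $p_j=\prod_e(f_e/f_g)^{N_{ej}}=f^{\beta(N_j)}$, where $N_j$ is column $j$. Raise this to the power $z_j$ and multiply over $j$. \qed
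\end{proof}

\begin{definition}
A \textbf{move set} is a finite set $B\subset\Z^I\setminus\{0\}$ that spans $K:=N(\ker A)$. A set $J\subseteq I$ is \textbf{$B$-closed} iff, for each $b\in B$, it contains both or neither of $\supp b^+$ and $\supp b^-$. A data vector $u$ is \textbf{admissible} iff $I$ is the only $B$-closed set containing $\supp(Nu)$.
\end{definition}

In particular, $u$ is admissible for every move set if $Nu$ is strictly positive.

By Lemma~\ref{lem:flow}.1, the columns of $N$ span the flows. So $K$ is the space of flows with $\Lambda f=0$. By Cramer's rule, we can choose $B$ and a readout with $\|B\|$ and $\sum_i\|Nz_i\|$ polynomial in $s$, $m$, $\log D$ and the bit length of the leaf exponents.

Recall that a \textbf{Markov basis} is a finite subset of $\Z^n\cap\ker A$ whose elements, added or subtracted one at a time, connect within $\Z^n_{\ge0}$ any two vectors with the same image under $A$ \cite{DS}.

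\begin{lemma}\label{lem:adm}
Every admissible $u$ has an MLE. The converse holds if $B$ contains all the nonzero vectors $Nz$ with $z$ in some Markov basis.
\end{lemma}
\begin{proof}
Let $f$ be a nonnegative vector in $Nu+K$ with largest support $J$. By convexity, $J$ contains the support of every such vector, including $Nu$. If $\supp b^-\subseteq J$, then $f+\epsilon b\ge0$ for small $\epsilon>0$, so $\supp b^+\subseteq J$. The same holds with signs reversed. For admissible $u$ we conclude that $f$ is strictly positive. Lemma~\ref{lem:flow}.1 gives a strictly positive $p$ with $Ap=\Lambda f=Au$, and Theorem~\ref{thm:birch} applies.

For the converse, choose a strictly positive rational $p$ with $Ap=Au$, and a positive integer $k$ clearing the denominators of $p$ and $u$. Join $ku$ to $kp$ by Markov moves and apply $N$. This gives a path of nonnegative flows with steps in $\pm B\cup\{0\}$. A $B$-closed set that contains the support of one flow on the path contains the support of the next. The last flow is strictly positive. \qed
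\end{proof}

\section{Reaction Networks}

We first collect the facts we need about mass-action kinetics. We then show that a detailed balanced network can add and multiply its own equilibrium concentrations without error.

\subsection{Background on detailed balance}

A \textbf{reaction} over a finite set $S$ of species is a pair $y\to y'$ in $\Z^S_{\ge0}$. It is \textbf{bimolecular} iff $|y|,|y'|\le2$. We identify species with the basis vectors of $\R^S$. The \textbf{size} of a network is its number of species plus its number of reactions. A \textbf{reaction system} is a network with positive rates, and evolves by
\[
\dot x=\sum_{y\to y'}k_{y\to y'}\,x^y\,(y'-y).
\]
Let $H$ be the span of the vectors $y'-y$, and write $v\equiv v'$ for $v-v'\in H$. Then $x(t)\equiv x(0)$. A reversible system is \textbf{detailed balanced} at $\alpha\in\R^S_{>0}$ iff each \textbf{equilibrium constant} $k_{y\to y'}/k_{y'\to y}$ equals $\alpha^{y'-y}$.

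\begin{theorem}[Global Attractor Theorem for Detailed Balanced Systems]\label{thm:gac}
Suppose a reaction system is detailed balanced at $\alpha$.
\begin{enumerate}
\item Its positive equilibria are the points $(\alpha_\sigma e^{v_\sigma})_{\sigma\in S}$ with $v\in H^\perp$. Each translate of $H$ that meets $\R^S_{>0}$ contains exactly one of them.
\item Every solution with strictly positive initial condition exists for all positive time and converges to the positive equilibrium in its translate of $H$.
\end{enumerate}
\end{theorem}
Part 1 is due to Horn and Jackson \cite{HJ}. Part 2 is Theorem~1.1 of the preprint \cite{Lv}, which comes with a formal verification and builds on the persistence theorem of \cite{OAI}. Craciun \cite{Cr} had earlier proposed a different proof.

Call $T\subseteq S$ \textbf{closed} iff $\supp y\subseteq T$ implies $\supp y'\subseteq T$ for each reaction $y\to y'$. Closed sets are the complements of siphons. The next fact goes back to Vol'pert \cite{Vo}.

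\begin{lemma}\label{lem:supp}
For $t>0$, the support of a nonnegative solution $x(t)$ is the smallest closed set containing $\supp x(0)$.
\end{lemma}
\begin{proof}
The face of the orthant spanned by a closed set is invariant. Conversely, on a bounded time interval, $\dot x_\sigma$ is at least the production rate of $\sigma$ minus a constant times $x_\sigma$. So initially positive species stay positive. Moreover, if the reactants of a reaction are positive for all $t>0$, then so are its products. \qed
\end{proof}

\subsection{Exact Arithmetic at Equilibrium}

Attaching reversible reactions to a network draws material out of it and shifts its equilibrium. We will arrange that each species loses a \emph{fixed fraction} of its concentration, whatever the data. Such a loss can be built into the equilibrium constants.

\begin{definition}
Fix a nonempty set $\mathcal U$ of inputs and a reversible network.
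\begin{enumerate}
\item An \textbf{equilibrium family} is a map $x^*:\mathcal U\to\R^S_{>0}$ such that, for each reaction $y\rlh y'$, the number $x^*(u)^{y'-y}$ is rational and independent of $u$.
\item A species $\sigma$ \textbf{carries} a function $F:\mathcal U\to\R_{>0}$ iff $x^*_\sigma=cF$ for a rational constant $c>0$.
\item An \textbf{extension} is a larger reversible network with an equilibrium family $\tilde x^*$ in which each old coordinate of $x^*$ is multiplied by a positive rational constant, and $\tilde x^*(u)\equiv x^*(u)$ for all $u$. Here $x^*$ is padded with zeros, and $\equiv$ refers to the larger network.
\end{enumerate}
\end{definition}
Extensions compose, and whatever is carried before an extension is carried after it.

\begin{lemma}[Pairing]\label{lem:pair}
Let $R_1,R_2,R'_1,R'_2$, not necessarily distinct, carry functions with $F_1+F_2=F'_1+F'_2=:\Phi$. Let $W$ be either a new species or an old species carrying $\Phi$. Add four new species $Y_{ab}$ and the reactions
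\[
R_a+R'_b\rlh Y_{ab}+W\qquad(a,b\in\{1,2\}).
\]
The result admits an extension in which $W$ carries $\Phi$ and $Y_{ab}$ carries $F_aF'_b/\Phi$. The factors multiplying the old coordinates can be made arbitrarily close to $1$.
\end{lemma}
\begin{proof}
For a small rational $\epsilon>0$, put
\begin{align*}
\tilde x^*&=x^*+\epsilon\sum_{a,b}\frac{F_aF'_b}{\Phi}\,(Y_{ab}+W-R_a-R'_b)\\
&=x^*-\epsilon\sum_aF_aR_a-\epsilon\sum_bF'_bR'_b+\epsilon\,\Phi W+\epsilon\sum_{a,b}\frac{F_aF'_b}{\Phi}\,Y_{ab}.
\end{align*}
The first line shows that $\tilde x^*\equiv x^*$. In the second, every change to an old coordinate is $\epsilon$ times a constant rational multiple of that coordinate. So the old reactions still have constant rational ratios $(\tilde x^*)^{y'-y}$. The new ones do too, since $F_aF'_b=(F_aF'_b/\Phi)\,\Phi$. \qed
\end{proof}

\begin{lemma}[Monomials]\label{lem:mono}
Let $\xi$ be an equilibrium family on species $S_0$, with $|S_0|\ge2$ and $|\xi(u)|=1$. Let $W\in S_0$ carry the constant $1$. Suppose that the monomials in a finite list can be computed from variables indexed by $S_0$ with $\mu$ multiplications. Then there is an extension that adds $O(|S_0|+\mu)$ species and reactions, and has a species $Q_y$ for each listed exponent $y$, such that:
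\begin{enumerate}
\item $Q_y$ carries $\xi^y$, and $Q_y\equiv y-(|y|-1)W$.
\item A closed set containing $W$ contains $Q_y$ iff it contains $\supp y$.
\item A closed set containing $S_0$ contains all species.
\item Each new reaction has two molecules on each side, and each old coordinate keeps at least half of its value.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Addition.} If $F_1,F_2$ are carried, apply Lemma~\ref{lem:pair} with $R'_a=R_a$ and with a new species in the role of $W$. That species carries $F_1+F_2$.

\emph{Complements.} Order $S_0$ and form all prefix sums and suffix sums of the $\xi_\sigma$. Each $1-\xi_\sigma$ is a prefix sum, a suffix sum, or a sum of one of each. So all of them are carried after $O(|S_0|)$ additions.

\emph{Multiplication.} Suppose $F,1-F,F',1-F'$ are carried. Lemma~\ref{lem:pair}, with $\Phi=1$ and the given $W$, yields carriers of $FF'$ and $F(1-F')$. One addition then yields a carrier of
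\[
1-FF'=(1-F)+F(1-F').
\]
So we can perform the $\mu$ multiplications in turn, each at constant cost.

Put $Q_0=W$, and $Q_\sigma=\sigma$ for $\sigma\in S_0$. Each multiplication includes the reaction $Q_y+Q_{y'}\rlh Q_{y+y'}+W$, which gives 1 and 2 by induction. Each new species is produced by a reaction whose reactants were introduced earlier, which gives 3. For 4, take the finitely many $\epsilon$'s small enough. \qed
\end{proof}

\section{Main Result}

We build the scheme in three stages. Polymers first make the maximum likelihood flow part of an equilibrium. Monomials then supply the reactions that lead from the data to that equilibrium. A catalytic readout finally recovers the parameters.

A \textbf{split} $\pi=(g;e,e')$, with \textbf{head} $g$, is one of the following:
\begin{itemize}
\item a sum gate with its two outgoing wires, which has weight $\alpha_\pi=D+1-\ell_g$;
\item a gate with its two incoming wires, which has weight $\alpha_\pi=\ell_g$.
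\end{itemize}
Every flow has $f_g=f_e+f_{e'}$ at a split. There are at most $s$ splits. The weights are positive, and the total weight $\alpha(g)$ of the splits with head $g$ is at most $D+1$.

For a wire $e:g\to g'$ leaving a sum gate, put $\gamma_e=\ell_g-\ell_{g'}-1$. Put $\gamma_i=1$ for all other $i\in I$. By \eqref{eq:ell}, $1\le\gamma_i\le D$. Let $L$ be the power of two with $4(D+1)\le L<8(D+1)$.

\begin{definition}\label{def:poly}
The \textbf{polymer network} $\mathcal R_0$ has a species $X_i$ for each $i\in I$, and the following reactions and further species.
\begin{enumerate}
\item The reaction $X_g\rlh X_e$, whenever $e$ leaves the product gate $g$ or is the only wire entering $g$.
\item For each split $\pi=(g;e,e')$, each $j\in\{2,4,8,\dots,L\}$ and each $0\le k\le j$, a species $P^\pi_{j,k}$ and the reaction
\[
P^\pi_{j/2,\lfloor k/2\rfloor}+P^\pi_{j/2,\lceil k/2\rceil}\rlh P^\pi_{j,k}+X_g,
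\]
where $P^\pi_{1,1}=X_e$ and $P^\pi_{1,0}=X_{e'}$.
\end{enumerate}
With $S_0$ its set of species, define the linear maps $y,\iota:\R^I\to\R^{S_0}$ by
\[
y(f)=L\sum_{i\in I}\gamma_if_iX_i+\sum_{\pi=(g;e,e')}\alpha_\pi\bigl(f_eP^\pi_{L,L}+f_{e'}P^\pi_{L,0}-f_gX_g\bigr),\qquad \iota(f)=\frac{y(f)}{DL}.
\]
\end{definition}

This network has size $O(sD)$ and conserves the number of molecules. Write $y(f)=\sum_if_iy_i$. Since $L>\alpha(g)$, each $y_i$ is a nonnegative integer vector whose support contains $X_i$. It has at most three nonzero entries, each at most $DL$.

Let $\mathcal U$ be the set of data vectors that have an MLE. The next lemma is the heart of the construction.

\begin{lemma}\label{lem:key}
In the network $\mathcal R_0$ we have $\iota(f)\equiv\beta(f)$ for every flow $f$. Further, $\mathcal R_0$ has an equilibrium family $\xi$ on $\mathcal U$ such that, with $\hat p=\hat p(u)$:
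\begin{enumerate}
\item $\xi(u)\equiv\iota(N\hat p)$ and $|\xi(u)|=1$.
\item The coordinate of $\xi(u)$ at $X_i$ is $c_i(N\hat p)_i$, for a rational constant $c_i\ge1/(2D)$.
\item If $z\in\R^n$ and $v\in\Z^{S_0}$ satisfy $v\equiv\beta(Nz)$, then $\xi(u)^v$ is a constant positive rational multiple of $\hat p^{\,z}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: redistributing $\beta$.} Fix a flow $f$. Write $[i]=f_iX_i$, and $\delta_\pi=[e]+[e']-[g]$ for a split $\pi=(g;e,e')$. We claim that
\begin{equation}\label{eq:redis}
D\beta(f)\equiv\sum_{i\in I}\gamma_i[i]+\sum_\pi\alpha_\pi\delta_\pi .
\end{equation}
For $g\ne r$ let $\delta^{\rm in}_g=\sum_{e\text{ entering }g}[e]-[g]$. This lies in $H$ if $g$ has only one incoming wire. For a sum gate let $\delta^{\rm out}_g=\sum_{e\text{ leaving }g}[e]-[g]$. Using $\ell_r=D$, we get
\begin{align*}
D\beta(f)-\sum_\pi\alpha_\pi\delta_\pi
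&\equiv D[r]-\sum_{g\ne r}\ell_g\delta^{\rm in}_g+\sum_{g\text{ sum}}(\ell_g-1)\delta^{\rm out}_g\\
&=\sum_g\Bigl(\ell_g[g]-\sum_{e:g\to g'}\ell_{g'}[e]\Bigr)+\sum_{g\text{ sum}}(\ell_g-1)\delta^{\rm out}_g .
\end{align*}
Collect the terms of each gate and its outgoing wires. A leaf contributes $[g]$. A sum gate contributes $[g]+\sum_e(\ell_g-1-\ell_{g'})[e]$. At a product gate we have $[g]\equiv[e]$ for each outgoing wire, so by \eqref{eq:ell} its contribution is congruent to $[g]+\sum_e[e]$. This proves \eqref{eq:redis}.

\emph{Step 2: the encoding.} Induction on $j$ gives
\begin{equation}\label{eq:P}
P^\pi_{j,k}\equiv kX_e+(j-k)X_{e'}-(j-1)X_g .
\end{equation}
Since $f_e+f_{e'}=f_g$, it follows that $f_eP^\pi_{L,L}+f_{e'}P^\pi_{L,0}-[g]\equiv L\delta_\pi$. Comparing with \eqref{eq:redis} gives $\iota(f)\equiv\beta(f)$.

\emph{Step 3: the equilibrium.} Now let $f=N\hat p$, which is strictly positive. Define $\phi\in\R^{S_0}_{>0}$ by
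\[
\phi(X_i)=f_i,\qquad \phi(P^\pi_{j,k})=f_e^{\,k}f_{e'}^{\,j-k}/f_g^{\,j-1}.
\]
The two sides of each reaction have the same monomial value at $\phi$. So $\phi^v=1$ for all $v\in H$.

The numbers $\binom jk\phi(P^\pi_{j,k})/f_g$ form a binomial distribution in $k$, with mean $jf_e/f_g$. Hence \eqref{eq:P} gives
\[
\sum_{k=0}^j\binom jk\phi(P^\pi_{j,k})\,P^\pi_{j,k}\equiv j\delta_\pi+[g].
\]
Multiply by $j$ and sum over $j=2,4,\dots,L$. With $\lambda_1=\sum_j j<2L$ and $\lambda_2=\sum_j j^2\ge L^2$, we obtain
\[
\delta_\pi\equiv\frac1{\lambda_2}\sum_{j,k}j\binom jk\phi(P^\pi_{j,k})\,P^\pi_{j,k}-\frac{\lambda_1}{\lambda_2}[g].
\]
Substitute this in \eqref{eq:redis}. The result is $\beta(f)\equiv\xi$, where $\xi_\sigma=c(\sigma)\phi(\sigma)$ and
\[
c(P^\pi_{j,k})=\frac{\alpha_\pi j}{D\lambda_2}\binom jk,\qquad
c(X_e)=\frac{\gamma_e}{D},\qquad
c(X_g)=\frac1D\Bigl(1-\frac{\lambda_1}{\lambda_2}\alpha(g)\Bigr).
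\]
These constants are rational and independent of $u$. They are positive, because $\alpha(g)\lambda_1/\lambda_2<2(D+1)/L\le1/2$. This also proves 2.

For a reaction $y\rlh y'$ we have $\xi^{y'-y}=c^{y'-y}$, so $\xi$ is an equilibrium family. Step 2 and conservation of molecules give $\xi\equiv\iota(f)$ and $|\xi|=|\beta(f)|=1$, which is 1. For 3, Lemma~\ref{lem:flow}.2 gives
$\xi^v=c^v\phi^v=c^v\phi^{\beta(Nz)}=c^v\hat p^{\,z}$. \qed
\end{proof}

Since $(N\hat p)_r=1$, the species $X_r$ carries $1$. So Lemma~\ref{lem:mono} applies to $\xi$ with $W=X_r$.

\begin{definition}\label{def:scheme}
Fix a circuit representing $A$, and a move set $B$.
\begin{enumerate}
\item Extend $\mathcal R_0$ by Lemma~\ref{lem:mono}, for the exponents $y(b^+)$ and $y(b^-)$ with $b\in B$. Call the resulting equilibrium family $x^*$. For each $b\in B$, add the reaction
\[
Q_{y(b^+)}\rlh Q_{y(b^-)}.
\]
The system $\mathcal S_{MLD}$ is this network with any positive rates satisfying $k_{y\to y'}/k_{y'\to y}=x^*(u)^{y'-y}$.
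\item Given also a readout $(d,z_1,\dots,z_m)$, include the exponents $\beta(Nz_i)^\pm$ in the application of Lemma~\ref{lem:mono}, and call their carriers $Q_i^\pm$. By Lemma~\ref{lem:key}.3 there are rational constants $\kappa_i>0$ with
\[
\kappa_i\,x^*_{Q_i^+}(u)\big/x^*_{Q_i^-}(u)=\hat p(u)^{z_i}.
\]
The system $\mathcal S_{MLE}$ has in addition the species $\theta_1,\dots,\theta_m$ and the reactions
\[
Q_i^+\to Q_i^++\theta_i,\qquad Q_i^-+d\,\theta_i\to Q_i^-+(d-1)\theta_i ,
\]
with any rates $k_i^+,k_i^-$ such that $k_i^+/k_i^-=\kappa_i$.
\end{enumerate}
\end{definition}

\begin{theorem}[$\mathcal S_{MLD}$ computes the Maximum Likelihood Distribution]\label{thm:MLD}
The system $\mathcal S_{MLD}$ does not depend on the data. It is bimolecular and detailed balanced, conserves the number of molecules, and has size $O(sD+\|B\|)$.

Let $u$ be admissible, for instance with $Nu$ strictly positive. Start from $x(0)=\iota(Nu)$, with all species outside $S_0$ absent. Then $x(t)\to x^*(u)$. In particular
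\[
\lim_{t\to\infty}x_{X_i}(t)=c'_i\,(N\hat p(u))_i\qquad(i\in I),
\]
for rational constants $c'_i\ge1/(4D)$ that do not depend on $u$. Each $\hat p_j(u)$ is a fixed constant times a fixed Laurent monomial in these limits.
\end{theorem}
\begin{proof}
\emph{Detailed balance.} Let $b=Nz\in B$, with $z\in\ker A$. Then $y(b)\equiv\beta(N(DLz))$ in $\mathcal R_0$, and $\hat p^{\,DLz}=1$ because $\hat p$ is in the model. By Lemma~\ref{lem:key}.3, $\xi^{y(b^+)}/\xi^{y(b^-)}$ is a rational constant. So $x^*$ is still an equilibrium family after the reactions $Q_{y(b^+)}\rlh Q_{y(b^-)}$ are added. Thus the prescribed equilibrium constants do not depend on $u$, and the system is detailed balanced at every $x^*(u)$.

\emph{Size.} Every reaction has one molecule on each side or two on each side. By repeated squaring, the $s$ monomials with exponents $y_i$ take $O(s\log D)$ multiplications. From these, the monomials with exponents $y(b^\pm)=\sum_ib_i^\pm y_i$ take $O(\|B\|)$ more. Lemma~\ref{lem:mono} gives the stated size.

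\emph{Conservation laws.} For $b\in B$ we have $|y(b)|=DL\,b_r=0$. So Lemma~\ref{lem:mono}.1 gives
\[
y(b)\equiv Q_{y(b^+)}-Q_{y(b^-)}\equiv0.
\]
Therefore $\iota(K)\subseteq H$. By Lemma~\ref{lem:adm} we have $u\in\mathcal U$, and by Theorem~\ref{thm:birch} we have $N(\hat p-u)\in K$. Hence
\[
x^*(u)\equiv\xi(u)\equiv\iota(N\hat p)\equiv\iota(Nu)=x(0).
\]

\emph{Every species appears.} Let $T$ be the smallest closed set containing $\supp x(0)$, and let $J=\{i\in I:\supp y_i\subseteq T\}$. Since the $y_i$ are nonnegative, $J\supseteq\supp(Nu)$. In particular $X_r\in T$. By Lemma~\ref{lem:mono}.2, $\supp b^\pm\subseteq J$ iff $Q_{y(b^\pm)}\in T$. The two species $Q_{y(b^\pm)}$ interconvert, so $J$ is $B$-closed. Admissibility gives $J=I$, so $T$ contains every $X_i$. It then contains all polymers, by induction on their length, and all remaining species by Lemma~\ref{lem:mono}.3.

\emph{Convergence.} The solution is bounded, by conservation of molecules. By Lemma~\ref{lem:supp}, $x(1)$ is strictly positive. By Theorem~\ref{thm:gac}, it converges to the positive equilibrium congruent to $x(0)$, which is $x^*(u)$. The formula for the limits follows from Lemmas~\ref{lem:key}.2 and~\ref{lem:mono}.4. The last assertion is Lemma~\ref{lem:flow}.2. \qed
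\end{proof}

\begin{theorem}[$\mathcal S_{MLE}$ computes a Maximum Likelihood Estimator]\label{thm:MLE}
The system $\mathcal S_{MLE}$ has size $O(sD+\|B\|+m+\sum_i\|Nz_i\|)$, and is bimolecular if $d=1$. Let $u$ be admissible. Start from $\iota(Nu)$ and from any $\theta(0)\in\R^m_{\ge0}$. Then $\theta(t)$ converges to an MLE for $u$.
\end{theorem}
\begin{proof}
The size bound follows as before, since $\|\beta(Nz_i)\|\le\|Nz_i\|$. The readout reactions change only the species $\theta_i$. The proof of Theorem~\ref{thm:MLD} is unaffected by the extra monomials, so the other species converge to $x^*(u)$. We have
\[
\dot\theta_i=k_i^+x_{Q_i^+}(t)-k_i^-x_{Q_i^-}(t)\,\theta_i^d .
\]
Both coefficients have positive limits, and the ratio of the limits is $\hat p^{\,z_i}$. Put $\hat\theta_i=(\hat p^{\,z_i})^{1/d}$ and fix $\epsilon>0$. For all large $t$, the right side exceeds a positive constant when $0\le\theta_i\le\hat\theta_i-\epsilon$, and is below a negative constant when $\theta_i\ge\hat\theta_i+\epsilon$. So $\theta_i(t)\to\hat\theta_i$. By the definition of a readout, $\hat\theta$ is an MLE. \qed
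\end{proof}

For the balanced tree of sum gates, Theorem~\ref{thm:MLD} gives a bimolecular scheme for every design matrix. With a Markov basis, Lemma~\ref{lem:adm} shows that it handles all data for which an MLE exists.

\subsection{Graphical Models}

Let the variables in $V$ take values in $\{0,\dots,q-1\}$, with $q\ge2$. Let $\mathcal E$ be a family of nonempty subsets covering $V$, such as the cliques of a graph or its edges and vertices. The design matrix has a column for each state $\omega$ of $V$, and a row for each pair $(E,\zeta)$ with $E\in\mathcal E$ and $\zeta$ a state of $E$. The entry is $1$ if $\omega_E=\zeta$, and $0$ otherwise. The \textbf{interaction graph} $G$ joins two variables iff some $E$ contains both.

Suppose $G$ has treewidth at most $w$, where $w\ge1$. Take a perfect elimination ordering of a chordal supergraph whose cliques have at most $w+1$ vertices. Let $\partial v$ be the set of later neighbors of $v$, and let the earliest of them, if any, be the parent of $v$. This makes $V$ a rooted forest. The \textbf{bags} $C_v=\{v\}\cup\partial v$ have at most $w+1$ elements, every $E$ lies in a bag, and $\partial v'\subseteq C_v$ whenever $v'$ is a child of $v$.

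\begin{theorem}\label{thm:graph}
For this model, $\mathcal S_{MLE}$ can be chosen bimolecular and of size $|V|^2q^{O(w)}$. Its initial condition is a linear function of the empirical marginals of the bags. Suppose every state of every bag occurs in the data. Then $\theta(t)$ converges to an MLE. Moreover, for each state of each bag, some species of the detailed balanced part converges to a fixed positive multiple of the probability of that state under $\hat p(u)$.
\end{theorem}
\begin{proof}
\emph{The circuit.} Assign each $E$ to a vertex whose bag contains it. For a state $\zeta$ of $C_v$, let $\theta^{a(v,\zeta)}$ be the product of the $\theta_{E,\zeta_E}$ over the sets $E$ assigned to $v$. For a state $\eta$ of $\partial v$, put
\[
Z_{v,\eta}=\sum_{\zeta\text{ extending }\eta}\theta^{a(v,\zeta)}\prod_{v'\text{ child of }v}Z_{v',\,\zeta_{\partial v'}} .
\]
The root of the circuit multiplies the $Z_{v,\emptyset}$ over the roots of the forest. Replace long sums and products by binary trees. Distribute each $Z_{v',\eta}$ to its users through a binary tree of product gates with one outgoing wire each.

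The parse trees correspond to the states $\omega$, so this circuit represents $A$. It has $s=O(|V|q^{w+1})$. A parse tree uses each gate and wire at most once, so $D\le s$. Each row of $N$ is the indicator of a nonempty set of states of a single bag. Hence $Nu$ is linear in the empirical bag marginals, and is strictly positive under our hypothesis. The leaf $\theta^{a(v,\zeta)}$ is used exactly when $\omega_{C_v}=\zeta$, so its species reports the corresponding marginal.

\emph{The moves.} For a state $\eta$ of $V$ and $F\subseteq\supp\eta$, let $\eta|F$ be $\eta$ with its entries outside $F$ set to $0$. Write $\eta\le\omega$ iff $\eta$ agrees with $\omega$ on $\supp\eta$. Let $\mathbf 1_\omega$ be the basis vectors of $\R^n$. By M\"obius inversion, the vectors
\[
z_\eta=\sum_{F\subseteq\supp\eta}(-1)^{|\supp\eta\setminus F|}\,\mathbf 1_{\eta|F}
\qquad\text{satisfy}\qquad
\mathbf 1_\omega=\sum_{\eta\le\omega}z_\eta .
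\]
So they form a basis of $\R^n$. The dual basis vector of $z_\eta$ is the indicator of $\{\omega:\eta\le\omega\}$. By pairwise cancellation, a function of $\omega_C$ alone is orthogonal to $z_\eta$ unless $\supp\eta\subseteq C$.

Call $\eta$ \emph{covered} iff $\supp\eta$ lies in some $E\in\mathcal E$. If $\eta$ is not covered, then $z_\eta\in\ker A$. If it is covered, then its dual basis vector lies in the row space of $A$. Hence the uncovered $z_\eta$ form a basis of $\ker A$. Let $B$ consist of their nonzero images $Nz_\eta$.

We have $Nz_\eta=0$ unless $\supp\eta$ lies in a bag. So $B$ has at most $|V|q^{w+1}$ elements, with entries of absolute value at most $2^{w+1}$. Thus $\|B\|\le|V|^2q^{O(w)}$.

\emph{The readout.} For each covered $\eta$, choose $E(\eta)\in\mathcal E$ containing its support. Let $z_{E,\zeta}$ be the sum of the $z_\eta$ for which $E(\eta)=E$ and $\eta$ agrees with $\zeta$ on $\supp\eta$. If $p$ is in the model, then $p^{z_\eta}=1$ for uncovered $\eta$. Therefore
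\[
p_\omega=\prod_{\eta\le\omega}p^{z_\eta}=\prod_{E\in\mathcal E}p^{z_{E,\omega_E}} ,
\]
and we have a readout with $d=1$. It has $m\le|V|(2q)^{w+1}$ vectors, and the entries of each $Nz_{E,\zeta}$ have absolute value at most $4^{w+1}$. Now apply Theorems~\ref{thm:MLD} and~\ref{thm:MLE}. \qed
\end{proof}

The hypothesis on the data does not call for an exponentially large sample. If each bag state has probability at least $\lambda$ under the sampling distribution, a union bound shows that $\lambda^{-1}\ln(|V|q^{w+1}/\epsilon)$ independent observations suffice with probability at least $1-\epsilon$.

\subsection{A Matching Lower Bound}

We now allow arbitrary auxiliary species, reaction orders and rates.

\begin{definition}\label{def:est}
A reaction system on $S$ \textbf{estimates} $A$ iff there are an affine map $x^0:\Delta^n\to\R^S_{\ge0}$, a set $O\subseteq S$ of outputs, and a real-analytic map $\rho:\R^O_{>0}\to\R^n_{>0}$ with the following property. For every strictly positive data vector $u$, the solution from $x^0(u)$ converges to a point $x(\infty)$ whose output coordinates are positive, and $\rho(x_O(\infty))=\hat p(u)$.
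\end{definition}

This includes any readout of $\hat p$ or $\hat\theta$ by sums, products, quotients and roots of concentrations. In particular it includes our $\mathcal S_{MLD}$ and the systems of \cite{G,HARY}.

The \textbf{marginal polytope} $\conv A$ is the convex hull of the columns of $A$. For a polytope of positive dimension, the \textbf{extension complexity} $\xc$ is the least number of inequalities needed to describe a polyhedron, bounded or not, that maps affinely onto it. See \cite{FMPTW} for the equivalence with the definition by bounded extensions.

\begin{theorem}\label{thm:lower}
Suppose $\conv A$ has positive dimension. A detailed balanced system that estimates $A$ has at least $\xc(\conv A)$ species.
\end{theorem}
\begin{proof}
A nonnegative affine function on $\Delta^n$ that vanishes at a strictly positive point vanishes identically. So $\supp x^0(u)$ is the same for all strictly positive $u$. Let $T$ be the smallest closed set containing it. By Lemma~\ref{lem:supp}, $O\subseteq T$, and species outside $T$ never appear. Deleting those species and their reactions preserves the trajectories and detailed balance. So we may assume that $T=S$.

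Extend $x^0$ to the affine hull $\mathcal A$ of $\Delta^n$, and put
\[
\Omega=\{u\in\mathcal A:\ x^0(u)+H\text{ meets }\R^S_{>0}\}.
\]
This set is convex and open in $\mathcal A$. By Lemma~\ref{lem:supp}, it contains every strictly positive data vector. For $u\in\Omega$, let $\bar x(u)$ be the positive equilibrium in $x^0(u)+H$.

We claim that $\bar x$ is real-analytic. Consider the analytic map $v\mapsto(\alpha_\sigma e^{v_\sigma})_\sigma+H$ from $H^\perp$ to $\R^S/H$, where $\alpha$ is a point of detailed balance. Its derivative is invertible, because a positive diagonal matrix is positive definite on $H^\perp$. The claim follows from Theorem~\ref{thm:gac}.1 and the inverse function theorem.

By Theorems~\ref{thm:gac} and~\ref{thm:birch},
\[
A\,\rho(\bar x_O(u))=Au
\]
for all strictly positive data vectors $u$. These are dense in an open subset of $\Omega$. Both sides are analytic and $\Omega$ is connected, so the identity holds throughout $\Omega$. The vector $\rho(\bar x_O(u))$ is positive, and its entries sum to $1$ because the column sums of $A$ are equal and nonzero. Hence $Au\in\conv A$ for all $u\in\Omega$.

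Now consider the polyhedron
\[
\Pi=\{(u,x):\ u\in\mathcal A,\ x\in x^0(u)+H,\ x\ge0\},
\]
which is described by equations and $|S|$ inequalities. It has points with $x$ strictly positive, so such points are dense in it. Therefore $(u,x)\mapsto Au$ maps $\Pi$ into $\conv A$. The points $(u,x^0(u))$ with $u\in\Delta^n$ show that this map is onto. \qed
\end{proof}

\begin{corollary}
Fix $q\ge2$, and consider a graphical model whose interaction graph $G$ has treewidth $w$. Let $\Sigma$ be the least size of a detailed balanced system that estimates it.
\begin{enumerate}
\item If $G$ ranges over a proper minor-closed class, then $\Sigma=2^{\Theta(w+\log|V|)}$.
\item For arbitrary $G$, we have $2^{\Omega(w^\delta+\log|V|)}\le\Sigma\le2^{O(w+\log|V|)}$, for an absolute constant $\delta>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:graph}. The correlation polytope $\mathrm{COR}(G)$ is the convex hull of the vertex-and-edge indicator vectors of the induced subgraphs of $G$. The indicators of $\omega_v\ne0$ for vertices, and of $\omega_v\omega_{v'}\ne0$ for edges, lie in the row space of $A$. So $\conv A$ maps linearly onto $\mathrm{COR}(G)$, and Theorem~\ref{thm:lower} gives $\Sigma\ge\xc(\mathrm{COR}(G))$.

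Aboulker et al.\ \cite[Theorem~3 and the remark following it]{AFHMS} prove that $\xc(\mathrm{COR}(G))\ge2^{c(w+\log|V|)}$ on each proper minor-closed class, with $c>0$ depending on the class. They also prove that $\xc(\mathrm{COR}(G))\ge2^{\Omega(w^\delta+\log|V|)}$ in general. \qed
\end{proof}

\section{Related Work and Conclusions}

The use of detailed balance for maximum likelihood, and the idea of a catalytic readout, are due to Gopalkrishnan \cite{G}. The closest later work is by Henriksson, Am\'endola, Rodriguez and Yu \cite{HARY}. They extend the scheme to log-affine models and show that, contrary to a claim in \cite{G}, a lattice basis need not exclude boundary equilibria. They then prove global convergence for Markov bases. For strictly positive data, Theorem~\ref{thm:gac} now gives convergence for any spanning set. All these networks have a species for every outcome, and their reaction orders are dictated by the kernel of $A$. Our scheme removes both features.

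Virinchi, Behera and Gopalkrishnan \cite{VBG} give networks for information projection and the EM algorithm. These again have a species or reaction for each outcome. Napp and Adams \cite{NA} exploit graphical structure to run belief propagation with given parameters. Singh et al.\ \cite{SWBG} exploit the chain structure of hidden Markov models, with a catalytic network whose fixed points are related to those of the Baum--Welch algorithm. Poole et al.\ \cite{POGW} use stochastic detailed balanced networks to represent distributions and to condition them.

Driven networks can compute algebraic functions \cite{Bui,HF}, and are even Turing complete \cite{FGBP}. Those constructions use irreversible reactions, in which a catalyst can be read without being disturbed. In our setting reading a species disturbs it, and Lemma~\ref{lem:pair} is what keeps the arithmetic exact.

Several of our ingredients are classical. Variable elimination is viewed as an arithmetic circuit in \cite{Dar}, and flows of parse trees appear in the polyhedral theory of dynamic programming \cite{MRC}. Equation~\eqref{eq:redis} follows a familiar idea from variational inference, where one rewrites a Bethe entropy as a nonnegative combination of conditional and marginal entropies \cite{Hes}. The polymers are in binomial, or Hardy--Weinberg, proportions, and the pairing reactions describe an independence model. What is new, to our knowledge, is their use to realize such entropies exactly as the free energy of a small closed network, and the link between such networks and extension complexity.

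Three questions remain. First, some auxiliary species can have exponentially small concentrations, and we do not know whether polynomial size is compatible with polynomial convergence time at bounded rates. Second, we do not know whether all equilibrium constants can be made $1$. Third, an MLE may exist although some bag state is unobserved. Lemma~\ref{lem:adm} covers all such data, but with a move set whose size we have not bounded by a polynomial.

\end{document}
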